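# Exact Convergence Rates of α-Divergence Regularization in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Monte-Carlo Tree Search (MCTS) derives its value backup and its exploration from one convex function. Its sampling rule, E3W, has the same published guarantee for every strongly convex regularizer: after $t$ simulations, the error probability is at most $\exp(-ct/\log^3t)$. We ask how the true rate depends on the regularizer, and answer for every real $\alpha$ in the $\alpha$-divergence family, on every complete tree of depth $D$ with Gaussian rewards. The error exponent has order $t/\log t$ for $0<\alpha\le1$ and $t/\log^Dt$ for $\alpha<0$, with iterated logarithms at $\alpha=0$. In these cases we also find the leading constant. For $\alpha>1$ the order is $t/\log^kt$, where $k$ is an explicit integer between $c_\alpha\sqrt D$ and $D$. The published guarantee is thus loose for maximum entropy, and false for Tsallis entropy on every sufficiently deep tree. We also show that a deterministic search with no forced exploration converges exponentially if and only if $\alpha\le1/2$.

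## 1. Introduction

Monte-Carlo Tree Search (MCTS) chooses an action by simulating paths through a tree and backing up their rewards (Kocsis and Szepesvári, 2006). Regularized MCTS backs up the convex conjugate of a regularizer and explores according to its gradient. Xiao et al. (2019) introduced the maximum entropy version, MENTS. Dam et al. (2021, 2022) extended it to general regularizers through the sampling rule E3W, and placed MENTS ($\alpha=1$) and its Tsallis entropy variant TENTS ($\alpha=2$) in one family of $\alpha$-divergences. Their regret and bias bounds vary with $\alpha$, but their convergence rate does not. This raises the question of whether tuning $\alpha$ changes the rate of convergence, and if so, how.

In this paper, we show that it does. First, we determine the error exponent $I_t=-\log\mathbb P(\text{error after }t\text{ simulations})$ for a broad class of bounded regularizers. The likeliest way to fail is to underestimate some leaves early and then stop visiting them. The exponent is found by deleting leaves from the tree and inspecting the regularized policy on what remains.

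Second, we treat every real $\alpha$. The order of the exponent is independent of the depth exactly when $0<\alpha\le1$. Above this window, the policy ignores some actions, and the losses compound along a path. Below it, one underestimated leaf pulls down all its ancestors.

Finally, we remove randomization and forced exploration, to see how well each regularizer explores by itself. This reveals a further threshold at $\alpha=1/2$. Table 1 collects the results.

| Range | E3W | Deterministic matching |
|---|---|---|
| $\alpha<0$ | $\sim\epsilon^Dt/\log^Dt$ | $\Theta(t)$ |
| $\alpha=0$ | $\sim\epsilon(\epsilon+2)\,t\big/\big(\log^2t\prod_{j=2}^{D-1}\log_jt\big)$ | $\Theta(t)$ |
| $0<\alpha\le1/2$ | $\sim\epsilon w^*t/\log t$ | $\Theta(t)$ |
| $1/2<\alpha<1$ | $\sim\epsilon w^*t/\log t$ | $\Theta(t^{2-2\alpha})$ |
| $\alpha=1$ (MENTS) | $\sim\epsilon w^*t/\log t$ | $\Theta(\log^2t)$ |
| $\alpha>1$ (TENTS at 2) | $\Theta(t/\log^{k^*}t)$ | $O(1)$ |

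*Table 1: The exponent $I_t$ of recommending a wrong action on a Gaussian tree of depth $D\ge2$. Here $\epsilon$ is the exploration parameter, $\log_j$ is the $j$-fold iterated logarithm, and $k^*,w^*$ are defined in Section 4.*

## 2. Related Work

**Regularized tree search.** The best published exponent for recommending the right action under sub-Gaussian rewards has order $t/\log^3t$ (Xiao et al., 2019; Dam et al., 2021, 2022). Painter et al. (2023) obtain exponentially small simple regret for low-temperature MENTS and two Boltzmann variants. In their model the estimates stay bounded, so all action probabilities are bounded below. We know of no earlier lower bound on the probability that E3W misses its regularized target. Coquelin and Munos (2007) and Orseau and Munos (2024) prove lower bounds for UCT on chain instances, and Theorem 4 adapts their chain.

**Large deviations of sampling rules.** Glynn and Juneja (2004) compute error exponents for static bandit allocations, and Wang et al. (2023) bound them for adaptive ones. The idea that bad early samples can starve an arm is well known (Cesa-Bianchi et al., 2017; Wu and Zhou, 2018; Fan and Glynn, 2021). We use it in our lower bounds. Our contribution is to compute its cost through nested backups and to prove that no cheaper failure exists.

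**α-divergence and tracking.** Belousov and Peters (2019) study $\alpha$-divergence regularization of policy updates. Grill et al. (2020) show that the selection rules of AlphaZero and UCT track policies regularized with $\alpha=0$ and $\alpha=1/2$, at a vanishing temperature. Deterministic tracking of target proportions is also used by Garivier and Kaufmann (2016) and Danihelka et al. (2022). The value $\alpha=1/2$ plays a special role in bandit regret as well (Zimmert and Seldin, 2019).

## 3. Preliminaries

### 3.1 Trees and Regularized Values

We use the Synthetic Tree model of Xiao et al. (2019) and Dam et al. (2022), with arbitrary means. The tree is complete, with branching factor $K\ge2$, depth $D\ge1$, root $o$ and leaf set $\mathcal L$. We identify actions with children. We write $\mathrm{pa}(s)$ for the parent of $s$, and $\mathrm{path}(s)$ for the nodes from $o$ to $s$, excluding $o$.

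Each simulation runs from the root to a leaf $\ell$ and observes an independent reward with mean $\mu_\ell$. The tree is *Gaussian* if this reward is $\mathcal N(\mu_\ell,\sigma^2)$ with $\sigma>0$. All our upper bounds on error probabilities use only that rewards are $\sigma^2$-sub-Gaussian.

For a strictly convex regularizer $\Omega$ on the simplex and a temperature $\tau>0$, let
$$\Omega^*(Q)=\max_\pi\{\langle\pi,Q\rangle-\tau\Omega(\pi)\}.$$
The maximizer is $\nabla\Omega^*(Q)$. The map $\Omega^*$ is monotone and commutes with adding a constant, so it is 1-Lipschitz in the sup norm. The *gap* of action $a$ is $d_a=\max_{a'}Q_{a'}-Q_a$.

Given leaf values $\theta$, put $V_\ell(\theta)=\theta_\ell$. At an internal node $s$, let $Q$ be the vector of values of the children, and put
$$V_s(\theta)=\Omega^*(Q),\qquad\pi_a(\theta)=\nabla\Omega^*(Q)_a.$$
The probability that this policy reaches $s$ is $\rho_s(\theta)=\prod_{a\in\mathrm{path}(s)}\pi_a(\theta)$.

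### 3.2 The E3W Tree Policy

Let $\theta^n$ be the vector of empirical leaf means after $n$ simulations, with $0$ at unvisited leaves. At a node $s$ visited $N_s$ times, E3W picks the child $a$ with probability
$$q_a=(1-K\eta(N_s))\,\pi_a(\theta^n)+\eta(N_s),\qquad\eta(N)=\min\Big\{\frac1K,\frac{\epsilon}{\log(N+1)}\Big\}.$$
Write $\eta_t=\eta(t)$. During the first $t$ simulations, for every $0\le p\le\min\{\pi_a,1/K\}$,
$$\max\{p,\eta_t\}\le p+\eta_t(1-Kp)\le q_a\le\pi_a+\eta(N_s).\tag{1}$$

### 3.3 Error Exponents

We study two error events $E_t$.

- The *value error* is $|V_o(\theta^t)-V_o(\mu)|>\delta$, for a fixed $\delta>0$.
- The *action error* is that the recommended root action, a maximizer of $V_a(\theta^t)$, differs from the maximizer $a^*$ of $V_a(\mu)$. Here $a^*$ is assumed unique.

Put $I_t=-\log\mathbb P(E_t)$. Unless stated otherwise, results hold for both events. Asymptotics refer to $t\to\infty$ with everything else fixed, and $\sim$ means that the ratio tends to 1.

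Theorems 8 and 9 of Dam et al. (2022), which are Theorems 1 and 2 of Dam et al. (2021), assert for every strongly convex $\Omega$ and large $t$ that
$$I_t\ge ct/\log^2t\ \text{ (value error)},\qquad I_t\ge ct/\log^3t\ \text{ (action error)}.\tag{2}$$

## 4. Convergence Rate of Convex Regularization

In this section, we treat general bounded regularizers. Theorem 1 gives the order of the exponent, and Theorem 2 gives its leading constant when the policy has full support. All proofs are in the Appendix.

**Assumption 1.** $\Omega$ is finite on the simplex, and there are $c,C>0$, $\nu\in(0,1]$ and $r\ge2$ such that, for all $\pi,\pi'$,
$$|\Omega(\pi)-\Omega(\pi')|\le C\|\pi-\pi'\|^\nu,\qquad\Omega\Big(\frac{\pi+\pi'}2\Big)\le\frac{\Omega(\pi)+\Omega(\pi')}2-c\|\pi-\pi'\|^r.$$

We call $\Omega$ *steep* if $\inf\{\nabla\Omega^*(Q)_a:d_a\le R\}>0$ for every $R$.

### 4.1 Pruned Trees

Let $U\subseteq\mathcal L$. A node is *dead* if all leaves below it lie in $U$, and *live* otherwise. Let $\partial U$ be the set of dead nodes with a live parent. Let $\mu^U$ equal $\mu$ off $U$ and $-\infty$ on $U$. Under $\mu^U$, dead nodes have value $-\infty$, and a live node maximizes over policies that vanish on its dead children.

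For the value error, every nonempty $U$ is *admissible*. For the action error, $U$ is admissible if it contains a leaf not below $a^*$, or if $V_{a^*}(\mu^U)\le\max_{a\ne a^*}V_a(\mu)$. Supersets of admissible sets are admissible.

A *pruning* is an admissible set $U\ne\mathcal L$. Define
$$k(U)=\min_{v\in\partial U}\#\{a\in\mathrm{path}(v):\pi_a(\mu^U)=0\},\qquad w(U)=\sum_{v\in\partial U}\rho_{\mathrm{pa}(v)}(\mu^U).$$
Thus $k(U)$ is the least number of forced exploration steps needed to re-enter $U$. Over all prunings, let
$$k^*=\max_Uk(U)\in\{1,\dots,D\},\qquad w^*=\min_Uw(U).$$

### 4.2 Theoretical Analysis

**Theorem 1.** *Under Assumption 1, E3W on a Gaussian tree satisfies $I_t=\Theta(t/\log^{k^*}t)$.*

**Theorem 2.** *If $\Omega$ is also steep, then $k^*=1$, $w^*>0$, and $I_t\sim\epsilon\,w^*\,t/\log t$.*

**Corollary 1.** *In the setting of Theorem 1, the value bound in (2) holds if and only if $k^*\le2$. The action bound holds if and only if $k^*\le3$.*

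**Remarks.** No regularizer in this class gives an exponent linear in $t$. The constant in Theorem 2 depends on neither $\sigma$ nor $\delta$, although it may be very small on deep trees.

The published proof of (2) passes from a child to its parent using $N_a\ge\pi_a(\mu)N_s/2$. This inequality gives no information when $\pi_a(\mu)=0$.

## 5. α-Divergence in MCTS

We now take $\Omega(\pi)=\sum_af_\alpha(\pi_a)$, where
$$f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)},\qquad f_1(x)=x\log x-x+1,\qquad f_0(x)=x-1-\log x.$$
Assumption 1 holds for all $\alpha>0$, and $\Omega$ is steep for $\alpha\le1$ (Appendix B).

### 5.1 Full-Support Regularizers: $0<\alpha\le1$

Theorem 2 applies throughout this range. For MENTS, the softmax probabilities telescope along a path, which makes the constant explicit.

**Corollary 2.** *On a Gaussian tree, MENTS satisfies*
$$I_t\sim\frac{\epsilon t}{\log t}\ \min_U\sum_{v\in\partial U}\frac{Z_{\mathrm{pa}(v)}(U)}{Z_o(U)},\qquad Z_s(U)=\sum_{\ell\text{ below }s,\ \ell\notin U}e^{\mu_\ell/\tau},$$
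*where $U$ ranges over prunings. For $D=1$, this is $\epsilon t/\log t$ for all means, variances and temperatures.*

This improves the known exponent for the action error by a factor $\log^2t$.

### 5.2 Sparse Regularizers: $\alpha>1$

Here the rate is governed by $k^*$, which must grow with the depth.

**Theorem 3.** *Let $\alpha>1$.*

1. *There is $c_\alpha>0$ such that $k^*\ge c_\alpha\sqrt D$ for all $K$, $D$, $\mu$ and $\tau$.*
2. *If the leaf means differ pairwise by at least $\tau/(\alpha-1)$, then $k^*=D$.*

The TENTS regularizer is strongly convex. By part 1, TENTS violates both bounds in (2) on every sufficiently deep Gaussian tree, at every temperature. With distinct means and a low temperature, part 2 refutes the value bound from depth 3 and the action bound from depth 4. The failure does not require unbounded noise.

**Theorem 4.** *For every $D$, there is a binary tree of depth $D$ with rewards in $[0,1]$ on which TENTS with $\tau=(D+2)^{-2}$ satisfies*
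$$I_t\le(1+o(1))\,\epsilon^Dt/\log^Dt.$$
*This holds for the action error, and for the value error with $\delta<\tau$.*

### 5.3 Barrier Regularizers: $\alpha\le0$

Dam et al. (2022) associate the power mean of order $p$ with $\alpha=1-p$, so this range corresponds to $p\ge1$. Used as regularizers, these functions are infinite on the boundary of the simplex. They explore bad actions the most, yet for $D\ge2$ they converge more slowly than MENTS.

**Theorem 5.** *On a Gaussian tree, E3W satisfies*
$$I_t\sim\frac{\epsilon^Dt}{\log^Dt}\quad(\alpha<0),\qquad I_t\sim\frac{\epsilon(\epsilon+2)\,t}{\log^2t\,\prod_{j=2}^{D-1}\log_jt}\quad(\alpha=0,\ D\ge2).$$
*For $\alpha=0$ and $D=1$, $I_t\sim\epsilon t/\log t$.*

**Remarks.** These exponents do not depend on $\mu$, $\sigma$, $\tau$ or $K$. At $\alpha=0$, a leaf estimate of $-x$ lowers its parent by about $\tau\log x$, its grandparent by about $\tau\log\log x$, and so on. The dominant failure has $x=t^{1/2-o(1)}$, which explains the 2 in $\epsilon+2$.

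## 6. Deterministic Matching

Exponential convergence is easy to obtain with persistent uniform exploration (see Feldman and Domshlak, 2014). Here we ask which regularizers achieve it with none.

*Deterministic matching* visits each leaf once, and afterwards simulates a leaf in
$$\arg\max_\ell\ \rho_\ell(\theta^n)/N_\ell.$$
This is Adams' apportionment rule (Balinski and Young, 1982) applied to the regularized policy. The maximizer is maintained by one more backup along the simulated path, namely $W_\ell=1/N_\ell$ and $W_s=\max_a\pi_aW_a$.

**Theorem 6.** *On a Gaussian tree, the action error of deterministic matching satisfies*
$$I_t=\begin{cases}\Theta(t)&\alpha\le1/2,\\ \Theta(t^{2-2\alpha})&1/2<\alpha<1,\\ \Theta(\log^2t)&\alpha=1,\\ O(1)&\alpha>1.\end{cases}$$

**Remarks.** For $\alpha<1$, an action underestimated by $x$ receives about $tx^{-1/(1-\alpha)}$ samples. Each sample costs about $x^2$ in log-likelihood. Large underestimates become cheap exactly when $1/(1-\alpha)>2$.

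## 7. Conclusion

We determined how the convergence rate of regularized MCTS depends on the regularizer. For E3W, its order is independent of the depth exactly when $0<\alpha\le1$. For deterministic matching, it is exponential exactly when $\alpha\le1/2$.

The results are asymptotic for a fixed tree with deterministic transitions, so they do not rank the methods at small budgets. The lower bounds on error probabilities for $\alpha\le1$ use unbounded noise. We have not found the leading constant for $\alpha>1$. The relative entropy method RENTS, whose regularizer changes over time, is not covered.

## Appendix A. Convergence Rate of Convex Regularization

Lemmas 1–3 are used to bound error probabilities from above, and Lemma 4 from below. None of them needs Assumption 1. Lemmas 5 and 6 relate the state of the search to a pruned tree.

The *deviation* of a leaf is $|\theta^n_\ell-\mu_\ell|$. Counts and deviations attached to a simulation are evaluated just before it. Constants $c,C>0$ may change from line to line, and depend on neither $t$ nor the state of the search. We always take $t$ large.

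**Lemma 1.** *For $B\ge\max_\ell\mu_\ell^2$, let $G(B)$ be the event that*
$$\max\{1,N_\ell(n)\}\,(\theta^n_\ell-\mu_\ell)^2\le B\quad\text{for all }\ell\text{ and }n\le t.$$
*Then $\mathbb P(G(B)^c)\le2|\mathcal L|te^{-B/(2\sigma^2)}$. On $G(B)$, at most $|\mathcal L|(1+B/R^2)$ simulations end at a leaf with deviation above $R$.*

*Proof.* Draw the reward sequence of each leaf in advance, and take a union bound over leaves and sample sizes. On $G(B)$, a deviation above $R$ implies $N_\ell<B/R^2$. ∎

**Lemma 2.** *Let $A_n$ be adapted events, and let $p_n$ be the conditional probability of $A_n$ given the past. For $\lambda>0$,*
$$\mathbb P\Big(\sum_{n\le t}\mathbf 1_{A_n}\le y,\ \sum_{n\le t}p_n\ge z\Big)\le\exp\big(\lambda y-(1-e^{-\lambda})z\big).$$

*Proof.* The process $\exp\sum_n[(1-e^{-\lambda})p_n-\lambda\mathbf 1_{A_n}]$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 3.** *Let $h_t\to0$ with $h_t\ge c/\log^Dt$, and put $B=4\sigma^2th_t$. Suppose that for all $R>0$ and $\beta\in(0,1)$ there is $\xi>0$ such that, for large $t$ and on $E_t\cap G(B)$, every simulation satisfies one of the following:*

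- *(a) with conditional probability at least $\xi^D$, it ends at a leaf with $N_\ell\le B/\xi^2$;*
- *(b) with conditional probability at least $(1-\beta)h_t$, it ends at a leaf with deviation above $R$.*

*Then $I_t\ge(1-o(1))th_t$.*

*Proof.* By Lemma 1, $\mathbb P(G(B)^c)\le e^{-(2-o(1))th_t}$.

At most $|\mathcal L|(1+B/\xi^2)=o(t)$ simulations end at a leaf with $N_\ell\le B/\xi^2$. By Lemma 2, the probability that (a) holds at least $\beta t$ times is at most $e^{-ct}$.

On the rest of $E_t\cap G(B)$, (b) holds at least $(1-\beta)t$ times. Lemmas 1 and 2, with $\lambda=R$, bound the probability of this by
$$\exp\Big(R|\mathcal L|+\frac{4\sigma^2|\mathcal L|}{R}\,th_t-(1-e^{-R})(1-\beta)^2\,th_t\Big).$$
Let $t\to\infty$, and then $R\to\infty$ and $\beta\to0$. ∎

Put $m=\lceil t/\log^{D+1}t\rceil$ and $x=\sqrt m$, so that $\eta(m)\sim\eta_t$. For a nonempty $U\ne\mathcal L$, call $\theta$ *starving* if $\theta_\ell\in[-2x,-x]$ on $U$ and $|\theta_\ell-\mu_\ell|\le t^{-1/3}$ off $U$. Define
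$$\bar p_t=\sup_{\theta\text{ starving}}\ \sum_{v\in\partial U}\ \prod_{a\in\mathrm{path}(v)}\big(\pi_a(\theta)+\eta(m)\big).$$

**Lemma 4.** *Let the tree be Gaussian, fix $T\subseteq\mathcal L$ and $M>0$, and suppose $\bar p_t\to0$. With probability at least*
$$\exp\big(-(1+o(1))\,t\bar p_t-o(t/\log^Dt)\big),$$
*the vector $\theta^t$ agrees off $T$ with a starving vector, and*
$$\theta^t_\ell\ge\mu_\ell+M-o(1)\ \text{ on }T\cap U,\qquad\theta^t_\ell\ge\mu_\ell+Mm/t-t^{-1/3}\ \text{ on }T\setminus U.$$

*Proof.* Draw the rewards in advance. Require the first reward of each leaf in $U$ to lie in $[-2x,-x]$. For each other leaf, require all running means with between $m$ and $t$ samples to be within $t^{-1/3}$ of $\mu_\ell$. The first requirement has probability at least $e^{-Cm}$. The second is independent of it and has probability tending to 1. Given such rewards, consider two phases.

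*Phase 1.* In a prescribed order, visit each leaf of $U$ once and each other leaf $m$ times. By (1), this has probability at least $\eta_t^{Dm|\mathcal L|}$.

*Phase 2.* Avoid $U$ until $m|T|$ simulations remain. Throughout this phase the estimates are starving, and live nodes have $N_s\ge m$. By (1), this has probability at least $(1-\bar p_t)^t$.

Now condition only on the observed history, and add a last phase.

*Phase 3.* Visit each $\ell\in T$ exactly $m$ times, with all rewards at least $\mu_\ell+M$. This has probability at least $(c\eta_t^D)^{m|\mathcal L|}$.

The final estimates are as claimed, because $x=o(m)$. The factors other than $(1-\bar p_t)^t$ multiply to $\exp(-O(m\log\log t))$, and $m\log\log t=o(t/\log^Dt)$. ∎

For the rest of this appendix, Assumption 1 holds. Since $\Omega$ is bounded, comparison with the greedy policy gives
$$|\Omega^*(Q)-\max_aQ_a|\le C,\qquad\sum_a\nabla\Omega^*(Q)_a\,d_a\le C,\qquad\Big|V_s(\theta)-\max_{\ell\text{ below }s}\theta_\ell\Big|\le C.\tag{3}$$

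**Lemma 5.** *There is $\kappa>0$ such that the following holds for small $\xi$. Let $U\ne\mathcal L$, let $|\theta_\ell-\mu_\ell|\le\xi$ off $U$, and let $\pi_v(\theta)\le\xi$ for all $v\in\partial U$. Then, for every live $s$ and every child $a$ of $s$,*
$$|V_s(\theta)-V_s(\mu^U)|\le C\xi^\kappa,\qquad|\pi_a(\theta)-\pi_a(\mu^U)|\le C\xi^\kappa.$$

*Proof.* Consider one live node, with dead children $J$. Let $Q$ and $Q'$ be the values of its children under $\theta$ and $\mu^U$, and let $\pi$ and $\pi'$ be the two policies. Suppose that $\pi(J)\le\zeta\le1/2$ and $|Q_a-Q'_a|\le\zeta$ off $J$. Write $\Phi_Q(\pi)=\langle\pi,Q\rangle-\tau\Omega(\pi)$.

The live children carry mass at least $1/2$, so by (3) the best of them has gap at most $2C$. Move the mass of $J$ to that child, and call the result $\tilde\pi$. By Hölder continuity, $\Phi_Q(\tilde\pi)\ge\Omega^*(Q)-C\zeta^\nu$. Monotonicity gives $\Omega^*(Q)\ge\Omega^*(Q')-\zeta$. Hence
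$$\Omega^*(Q')\ge\Phi_{Q'}(\tilde\pi)\ge\Omega^*(Q)-C\zeta^\nu\ge\Omega^*(Q')-C'\zeta^\nu.$$
This bounds the difference of the values.

Next, apply the convexity inequality of Assumption 1 in $\Phi_{Q'}((\tilde\pi+\pi')/2)\le\Omega^*(Q')$. It gives $\|\tilde\pi-\pi'\|^r\le C\zeta^\nu$, so $\|\pi-\pi'\|\le C\zeta^{\nu/r}$. Induction on the height proves the lemma with $\kappa=(\nu/r)^D$. ∎

**Lemma 6.** *There is $\delta_0>0$ such that, on $E_t$, every set $S$ with $|\theta^t_\ell-\mu_\ell|\le\delta_0$ off $S$ is admissible.*

*Proof.* For the value error, take $\delta_0=\delta$ and use the Lipschitz property.

For the action error, suppose $S$ is not admissible. Then $S$ lies below $a^*$, and $V_{a^*}(\mu^S)>V_a(\mu)$ for all $a\ne a^*$. Moreover,
$$V_{a^*}(\theta^t)\ge V_{a^*}(\mu^S)-\delta_0,\qquad V_a(\theta^t)\le V_a(\mu)+\delta_0.$$
There are finitely many sets $S$, so a small $\delta_0$ excludes $E_t$. ∎

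### Proof of Theorems 1 and 2

**Step 1: lower bounds on the error probability.** Fix a pruning $U$ and a starving $\theta$. By (3), each $v\in\partial U$ has gap at least $x-C$. So $\pi_v(\theta)\le C/x\le t^{-1/3}$, and Lemma 5 applies with $\xi=t^{-1/3}$. Since $t^{-\kappa/3}=o(\eta_t)$, we get
$$\bar p_t=O(\eta_t^{k(U)}).$$
Live children have bounded gaps. If $\Omega$ is steep, letting $t\to\infty$ therefore shows that $\pi_a(\mu^U)>0$ for every live $a$. In that case $k(U)=1$, $w(U)>0$ and $\bar p_t\sim w(U)\eta_t$.

It remains to choose $T$ and $M$ so that the event of Lemma 4 implies $E_t$. For the value error, take $T=U$ and $M$ large, and use (3).

For the action error, let $T$ be the set of leaves not below $a^*$. Then $V_{a^*}(\theta^t)\le C$. If $T$ meets $U$, a large $M$ produces the error, by (3). Otherwise, put $y=\max_{a\ne a^*}V_a(\mu)$. Admissibility and Lemma 5 give
$$V_{a^*}(\theta^t)\le y+Ct^{-\kappa/3},$$
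and this also holds if $a^*$ is dead. Some other root action has value at least $y+Mm/t-t^{-1/3}$. Since $m/t\ge\log^{-D-1}t$, the error occurs.

Choosing the best $U$ gives $I_t=O(t\eta_t^{k^*})$. For steep $\Omega$, it gives $I_t\le(1+o(1))w^*t\eta_t$.

**Step 2: the upper bound for Theorem 1.** Take $\xi\le\min\{\delta_0,1/K\}$ so small that Lemma 5 applies and $\xi+C\xi^\kappa$ is less than every nonzero $\pi_a(\mu^U)$, over all $U\ne\mathcal L$.

Work on $E_t\cap G(B)$. Fix $n<t$, and put $S=\{\ell:N_\ell(n)\le B/\xi^2\}$. Off $S$, the deviations are at most $\xi$ at time $n$ and at time $t$. By Lemma 6, $S$ is admissible.

Call a node $a$ *weak* if $\pi_a(\theta^n)<\xi$. For $j\ge1$, let $U_j$ be the set of leaves with at least $j$ weak nodes on their path. Every internal node has a child that is not weak. Hence $U_j\ne\mathcal L$, and $\partial U_j$ consists of the weak nodes whose path contains exactly $j$ weak nodes.

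Suppose $S\subseteq U_j$. Then $U_j$ is a pruning, and Lemma 5 applies to it. By the choice of $\xi$, every weak node $a$ with a live parent has $\pi_a(\mu^{U_j})=0$. Thus $k(U_j)\ge j$.

It follows that $S\not\subseteq U_{k^*+1}$. Some leaf of $S$ therefore has at most $k^*$ weak nodes on its path. By (1), the next simulation ends in $S$ with conditional probability at least $\xi^D\eta_t^{k^*}$. Lemma 2 gives
$$\mathbb P(E_t\cap G(B))\le\exp\big(|\mathcal L|(1+B/\xi^2)-(1-e^{-1})\,\xi^Dt\eta_t^{k^*}\big).$$
Take $B=\xi^{D+2}t\eta_t^{k^*}/(4|\mathcal L|)$ and use Lemma 1. This yields $I_t\ge ct\eta_t^{k^*}$.

**Step 3: the upper bound for Theorem 2.** We verify Lemma 3 with $h_t=w^*\eta_t$, keeping the notation of Step 2. If $S\not\subseteq U_1$, then (a) holds by (1).

Otherwise $U=U_1$ is a pruning, and Lemma 5 applies. Each $v\in\partial U$ is weak, so steepness forces its gap to infinity as $\xi\to0$. The value of its parent is bounded. By (3), every leaf of $U$ has deviation above $R$ once $\xi$ is small.

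Each live node has a leaf outside $S$ below it, so its count exceeds $B/\xi^2\to\infty$. Hence $q_a\ge(1-o(1))\pi_a(\theta^n)$ for its children. Also $q_v\ge\eta_t$ for $v\in\partial U$. The next simulation thus ends in $U$ with conditional probability at least
$$\big(w(U)-C\xi^\kappa-o(1)\big)\eta_t\ge(1-\beta)w^*\eta_t$$
for small $\xi$. This is (b). ∎

## Appendix B. α-Divergence in MCTS

We first collect the facts we need about $f_\alpha$. For $\alpha>0$, Assumption 1 holds with $\nu=\min\{\alpha,1/2\}$ and $r=\max\{2,\alpha\}$. The convexity inequality follows from $f_\alpha''(x)=x^{\alpha-2}\ge1$ when $\alpha\le2$, and from Clarkson's inequality when $\alpha>2$.

Let $b$ denote a *top child*, that is, a child of largest value. It has the largest probability, so $\pi_b\in[1/K,1]$. For $\alpha\ne1$ and $\pi_a>0$, the first-order conditions read
$$\pi_a^{\alpha-1}=\pi_b^{\alpha-1}+(1-\alpha)d_a/\tau.$$
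For $\alpha>1$, it follows that
$$d_a\ge\Delta:=\tau/(\alpha-1)\quad\Longrightarrow\quad\pi_a=0.\tag{4}$$
For $\alpha<1$, the maximizer is interior. With $u=1/(1-\alpha)$,
$$\big(K^{1-\alpha}+(1-\alpha)d_a/\tau\big)^{-u}\le\pi_a\le\big(1+(1-\alpha)d_a/\tau\big)^{-u}.\tag{5}$$
For $\alpha=1$, we have $e^{-d_a/\tau}/K\le\pi_a\le e^{-d_a/\tau}$. So $\Omega$ is steep for all $\alpha\le1$.

Integrate (5) along the segment from $Q_b\mathbf 1$ to $Q$. For $\alpha<1$, this gives
$$c\sum_a\int_0^{d_a}\frac{dy}{(1+y)^u}\ \le\ Q_b+\Omega^*(0)-\Omega^*(Q)\ \le\ C\sum_a\int_0^{d_a}\frac{dy}{(1+y)^u}.\tag{6}$$
For $\alpha=0$, the same integration gives
$$\Omega^*(Q)=Q_b-\tau\sum_a\log(1+d_a)+O(1).\tag{7}$$

### Proof of Theorem 3

Subtract a constant from $\Omega$ so that it vanishes on deterministic policies. This shifts each level by a constant and changes no policy. Put
$$g=\Omega^*(0)=\frac{\tau(1-K^{1-\alpha})}{\alpha(\alpha-1)},\qquad A=2+\frac{2\Delta}g\le2+\frac{2\alpha}{1-2^{1-\alpha}}.$$
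Write $V_s=V_s(\mu)$, and call $a$ *supported* if $\pi_a(\mu)>0$. By monotonicity and (4), the children of $s$ satisfy
$$V_a\le V_s,\qquad\min_aV_a\le V_s-g,\qquad V_a\ge V_s-g-\Delta\ \text{ if }a\text{ is supported}.\tag{8}$$
Deleting the subtree of an unsupported node changes no value or policy outside that subtree.

*Part 2.* By (4) and induction, every policy is deterministic, and each $V_s$ is the largest mean below $s$. Follow an unsupported child at every level to reach a leaf $\ell$. It is not below $a^*$, so $\{\ell\}$ is a pruning, and $k(\{\ell\})=D$.

*Part 1.* We first prove a claim, by induction on $j\ge1$.

**Claim.** *Let $y<V_s$, and let $n\ge(V_s-y)/g+Aj$ be an integer. Suppose $s$ has height at least $n$, and all nodes in the $n$ levels below $s$ are supported. Then there is a nonempty proper subset $U$ of the leaves below $s$ such that $V_s(\mu^U)\le y$, and every path from $s$ to $\partial U$ has at least $j$ nodes below $s$ with $\pi_a(\mu^U)=0$.*

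Descend from $s$ through children of least value, and stop at the first node $z$ with $V_z\le y$. By (8), this takes at most $\lceil(V_s-y)/g\rceil\le n$ steps, and $V_z\ge y-g-\Delta$.

Put $y'=y-g-2\Delta$. Let $a$ be a child that branches off this descent, $i$ levels below $s$. By (8),
$$y'<V_a\le V_s-(i-1)g.$$
If $j=1$, put all leaves below $a$ into $U$. If $j>1$, then $(V_a-y')/g+A(j-1)\le n-i$. So the claim applies to $a$, $y'$ and $j-1$, and we add the resulting set to $U$.

After doing this for every such $a$, each has value at most $y'\le V_z-\Delta$. By (4), working upward from $z$, every node of the descent has value $V_z\le y$, and every branching child has probability zero. This proves the claim.

Now let $n=\lceil1+Aj\rceil$, and suppose $D\ge1+jn$. Start at a root action other than $a^*$. Whenever there is an unsupported node within the $n$ levels below the current node, jump to it.

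If $j$ jumps are possible, let $U$ be the set of leaves below the $j$-th node reached. Otherwise, apply the claim at the node $s$ where we stop, with $y=V_s-g$. In both cases $U$ is a pruning with $k(U)\ge j$. Together with $k^*\ge1$, this gives $k^*\ge c_\alpha\sqrt D$. ∎

### Proof of Theorem 4

Fix a leaf $\ell^*$, and give it Bernoulli rewards with mean $(D+1)/(D+2)$. A leaf whose path first leaves $\mathrm{path}(\ell^*)$ at depth $d$ pays $(D+1-d)/(D+2)$ deterministically.

With the normalization above, $g=\tau/4$ and $\Delta=\tau$. Each value exceeds the largest leaf value below it by an amount in $[0,D\tau/4]$. Also $1/(D+2)-D\tau/4\ge\tau$. In particular, $\ell^*$ lies below $a^*$.

Let $\theta$ equal $\mu$, except that $\theta_{\ell^*}=0$. Every node of $\mathrm{path}(\ell^*)$ then has gap at least $\tau$, and so has probability zero by (4). The recommendation at $\theta$ is wrong, and $V_o(\mu)-V_o(\theta)\ge\tau$.

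With probability $1/(D+2)$, the first reward of $\ell^*$ is $0$. Run Phases 1 and 2 from the proof of Lemma 4, with $U=\{\ell^*\}$ and $T=\emptyset$. In Phase 2 the estimates equal $\theta$, and each simulation reaches $\ell^*$ with probability at most $\eta(m)^D$. Hence
$$\mathbb P(E_t)\ge e^{-O(m\log\log t)}\big(1-\eta(m)^D\big)^t.\qquad∎$$

### Proof of Theorem 5

Put $L_0=\sqrt t$ and $L_{j+1}=\log L_j$, and define
$$\varphi_j=\eta_t+1/L_j,\qquad H_i=\prod_{j<i}\varphi_j.$$
Then $\varphi_0\sim\epsilon/\log t$, $\varphi_1\sim(\epsilon+2)/\log t$, and $\varphi_j\sim1/\log_jt$ for $j\ge2$. Let $h_t=\eta_t^D$ if $\alpha<0$, and $h_t=H_D$ if $\alpha=0$. We must show that $I_t\sim th_t$.

**Step 1: the lower bound on the error probability.** Apply Lemma 4 with $T=\emptyset$ and $U=\{\ell\}$, for a leaf $\ell$ below $a^*$. Let $s_j$ be its ancestor at height $j$. Under a starving vector, all nodes other than the $s_j$ have bounded values.

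If $\alpha<0$, then $u<1$, and (6) gives $-V_{s_j}\ge cx^{(1-u)^j}$. By (5), $\pi_{s_j}\le t^{-c}$ for all $j<D$.

If $\alpha=0$, then (7) gives $-V_{s_j}\sim\tau L_j$ for $j\ge1$. By (5), $\pi_{s_0}=O(1/x)$, and $\pi_{s_j}\sim1/L_j$ for $1\le j<D$.

In both cases $\bar p_t\sim h_t$. Both $V_{a^*}$ and $V_o$ tend to $-\infty$, so both errors occur. Hence $I_t\le(1+o(1))th_t$.

**Step 2: reduction of the upper bound.** We verify Lemma 3. By the Lipschitz property, $E_t$ forces some leaf to have final deviation above a constant $\delta_0>0$. On $G(B)$, the count of this leaf never exceeds $B/\delta_0^2$. If all current deviations are at most $R$, then all gaps are bounded, and (1) and (5) give (a) for small $\xi$.

Otherwise, call a node *tainted* if some leaf at or below it has deviation above $R$. Let $P_s$ be the probability that E3W, started at $s$, ends at such a leaf. To obtain (b), we need $P_o\ge(1-o(1))h_t$. For $\alpha<0$, this is immediate from (1).

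Now let $\alpha=0$. On $G(B)$, all deviations are at most $L_0$. Untainted nodes have values $O(1)$. Constants may now depend on $R$.

**Step 3: a bound up to constants.** Give tainted leaves rank 0. For a tainted internal node $s$, let $i$ be the least rank of its tainted children, and fix a top child $b$. Give $s$ rank $i$ if $b$ is tainted with rank $i$, and rank $i+1$ otherwise. We claim that a node $s$ of rank $i$ satisfies
$$|V_s|=O(L_i),\qquad P_s\ge cH_i.$$
This is clear for leaves. For an internal node, all children have $|V_a|=O(L_i)$, where $i$ is their least rank. There are two cases.

- If $b$ has rank $i$, then $|V_s|=O(L_i)$ by the Lipschitz property, and $P_s\ge P_b/K$.
- Otherwise, $|V_b|=O(L_{i+1})$ and all gaps are $O(L_i)$. Then (7) gives $|V_s|=O(L_{i+1})$. By (5) and (1), a child of rank $i$ has $q_a\ge c\varphi_i$. Hence $P_s\ge cH_{i+1}$.

If the root has rank less than $D$, then $P_o\ge cH_{D-1}\ge H_D$, because $\varphi_{D-1}\to0$.

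**Step 4: the exact constant.** Suppose the root has rank $D$. Rank never exceeds height. So, working downward, every tainted node has rank equal to its height, and every tainted internal node has an untainted top child.

Let $n_s$ be the number of tainted children of $s$. For tainted $s$ of height $j\ge1$, Step 3 and (7) give
$$|V_s|\le\tau n_sL_j+O(1).$$
We show by induction that $P_s\ge(1-o(1))\,n_sH_j$. For $j=1$, this follows from $q_a\ge\eta_t\sim\varphi_0$.

For $j\ge2$, a tainted child $a$ has gap at most $\tau n_aL_{j-1}+O(1)$. By (5) and (1),
$$q_a\ge(1-o(1))\Big(\eta_t+\frac1{n_aL_{j-1}}\Big)\ge(1-o(1))\frac{\varphi_{j-1}}{n_a}.$$
Thus $q_aP_a\ge(1-o(1))H_j$. Summing over the $n_s$ tainted children completes the induction. At the root, we obtain $P_o\ge(1-o(1))H_D$. ∎

## Appendix C. Deterministic Matching

The main step is to show that a large gap requires a large weighted deviation. Given $\theta$, define
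$$Y_\ell=|\theta_\ell-\mu_\ell|,\qquad Y_s=\max_a\sqrt{\pi_a(\theta)}\,Y_a.$$
Then $\rho_sY_s^2=\max_{\ell\text{ below }s}\rho_\ell(\theta_\ell-\mu_\ell)^2$.

**Lemma 7.** *Let $\alpha\le1$. There is $C_1\ge1$ such that, for every $\theta$ and every child $a$ of a node $s$,*
$$\sqrt{\pi_a}\,d_a\le C_1(\sqrt{\pi_a}+Y_s).\tag{9}$$

*Proof.* We prove (9) together with $|V_s|\le C(1+Y_s)$, by induction on the height. The latter bound is clear for leaves.

Suppose it holds for the children of $s$, and let $b$ be a top child. We have $d_a\le|V_a|+|V_b|$, and both $\sqrt{\pi_a}Y_a$ and $\sqrt{\pi_a}Y_b$ are at most $Y_s$. This gives (9).

Since $\pi_b\ge1/K$, we also have $|V_b|\le C(1+Y_s)$. For $\alpha>0$, (3) completes the step. For $\alpha\le0$, we have $u\le1$, so (5) gives
$$\int_0^{d_a}\frac{dy}{(1+y)^u}\le\int_0^{d_a}\frac{dy}{(1+y)^{u/2}}\le2(1+d_a)^{1-u/2}\le C\sqrt{\pi_a}\,(1+d_a).$$
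Now (6) and (9) give $|V_s|\le C(1+Y_s)$. ∎

### Proof of Theorem 6

**Step 1: upper bounds on the error probability.** For a small $\beta>0$, put
$$B=\beta t\ \ (\alpha\le\tfrac12),\qquad B=\beta t^{2-2\alpha}\ \ (\tfrac12<\alpha<1),\qquad B=\beta\log^2t\ \ (\alpha=1).$$
By Lemma 1, it suffices to show that no error occurs on $G(B)$.

Consider the time $n$ just before the last visit to the most visited leaf. That leaf then has count at least $t/(2|\mathcal L|)$, and it maximizes $\rho_\ell/N_\ell$. Hence
$$N_\ell(n)\ge\frac{t\,\rho_\ell(\theta^n)}{2|\mathcal L|}\quad\text{for all }\ell.\tag{10}$$
On $G(B)$, this gives $\rho_sY_s^2\le2|\mathcal L|B/t$ at $\theta^n$, for every $s$. By the Lipschitz property, all gaps are at most $C+2\sqrt B$.

We show, from the root downward, that all gaps are at most $2C_1$. Suppose this holds along $\mathrm{path}(s)$. Steepness then gives $\rho_s\ge c$, with $c$ independent of $\beta$. If a child $a$ of $s$ had $d_a>2C_1$, then (9) would give
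$$\pi_ad_a^2\le4C_1^2Y_s^2\le CB/t.$$
For small $\beta$ and large $t$, this is impossible in each range.

- For $\alpha\le1/2$, we have $u\le2$. So (5) gives $\pi_ad_a^2\ge c$, while $B/t=\beta$.
- For $1/2<\alpha<1$, we have $u>2$. So (5) gives $\pi_ad_a^2\ge cB^{1-u/2}=c\beta^{-u/2}B/t$.
- For $\alpha=1$, we have $\pi_ad_a^2\ge ct^{-2\sqrt\beta/\tau}$, while $B/t=\beta\log^2t/t$.

Thus $\rho_\ell(\theta^n)\ge c$ for every leaf, and (10) gives $N_\ell(t)\ge ct$. All final deviations are at most $C\sqrt\beta$, which excludes the error for small $\beta$.

**Step 2: lower bounds on the error probability.** With probability at least $c^t$, all observed rewards below $a^*$ are at most $-1$ and all others are nonnegative. The error then occurs, so $I_t=O(t)$ for every $\alpha$.

Now let $\alpha>1/2$. For a large constant $C'$, put
$$y=C't^{1-\alpha}\ \ (\alpha<1),\qquad y=C'\log t\ \ (\alpha=1),\qquad y=C'\ \ (\alpha>1).$$
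Require the first reward of every leaf below $a^*$ to be at most $-y$. This has probability at least $e^{-Cy^2}$. Require all running means of every other leaf to stay at or above $\mu_\ell-1$. This independent event has positive probability, because a random walk with positive drift stays nonnegative forever with positive probability.

After the initial round, $a^*$ has gap at least $y-C$ for as long as no leaf below it is revisited. By (5), the softmax bound or (4), we then have $\pi_{a^*}<1/t$. The selected leaf always satisfies
$$\frac{\rho_\ell}{N_\ell}\ge\frac{\sum_{\ell'}\rho_{\ell'}}{\sum_{\ell'}N_{\ell'}}\ge\frac1t.$$
So no leaf below $a^*$ is ever revisited, and the recommendation is wrong. Hence $I_t=O(y^2)$. ∎
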